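# Limits of the Average Waiting Time of Proactive VoD Schemes with Client Caching near the Zero-Delay Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $M$ videos of equal bitrate and length $L$ are broadcast periodically to clients with caches of size $C=Ml$ and unrestricted buffers. Zero-delay playback of entire videos then requires $B_0=M\ln(L/l)$ times the video bitrate. Below $B_0$, Feng, Chen and Liu minimized the average waiting time over schemes in which all clients of a video wait equally long. In this paper, we determine how far their optimum can be improved near $B_0$ when the wait may depend on the arrival time. For every fixed library, as the bandwidth deficit $\Delta$ tends to zero, the minimum average wait over all codes and all cache contents is asymptotic to $p_Ml\Delta/B_0$, where $p_M>0$ is the smallest popularity. The largest possible improvement therefore tends to the factor $B_0/(1-l/L)$, which exceeds one even for a single video. It is attained at constant bandwidth by prefix caching and XORs of two pieces of the same video. We further show that an unbounded improvement needs no coding. For equally popular videos, a small deficit $\delta$ per video and $M\ge\delta^{-2}$, an uncoded schedule built from integers with many prime factors gains a factor $\exp\big(c\sqrt{\ln(1/\delta)/\ln\ln(1/\delta)}\big)$. In that setting, every uncoded schedule has average wait $\Omega\big(\delta^{3/2}/\sqrt{\ln(1/\delta)}\big)$. The gap between the two uncoded bounds remains open.

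## I. Introduction

A proactive video-on-demand (VoD) system broadcasts its library on a fixed schedule, so its bandwidth does not grow with the audience. The price is a wait before playback. Client caching can remove this wait, since a client plays a stored prefix while it collects the rest of the video.

When the bandwidth is too small for zero delay, the designer must decide who waits. The usual answer is to give each video a fixed delay. In this paper, we show that the average wait can be much smaller when the waiting is concentrated on a few well-chosen arrival times.

### A. Related Work

Harmonic broadcasting was introduced in [2]. Polyharmonic broadcasting [3] and greedy equal bandwidth broadcasting (GEBB) [4] approach the bandwidth $\ln(1+L/d)$ for a fixed delay $d$. Engebretsen and Sudan [5] proved an information-theoretic converse through priority encoding transmission [6], and Evans and Kirkpatrick [7] treated receivers of limited bandwidth. These results concern a delay guaranteed to every client.

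It is known that periodic start points can give a somewhat smaller average delay; see, e.g., [9]. For instance, harmonic broadcasting with $n$ segments has nominal average wait $L/(2n)$, about $0.89$ times the fixed delay at the same bandwidth for large $n$.

Prefix caching for zero delay was proposed in [8]. The closest work to ours is that of Feng, Chen and Liu [1]. They combine prefix caching with GEBB, under the name CCE-GEBB, and optimize the cache and bandwidth allocation for the average waiting time. Their optimality proof [1, Proposition 3] assigns a single waiting time to each video. It does not cover waits that vary with the arrival time.

We borrow several ideas. XOR delivery to receivers with side information comes from index coding and coded caching [10], [11], although our server never learns a demand. Our general converse adds arrival-dependent windows to the argument of [5], [6], and its treatment of the cache is similar to the telescoping in [12]. Gilboa and Pinchasi [13] observed that Erdős's multiplication table theorem [14] makes progressions with distinct differences overlap heavily, which suggested our uncoded schedule. The integer sets we use, and the shape of the resulting gain, are modeled on the resonance method and its GCD sums [15], [16].

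### B. Motivation and Contributions

Two questions follow from [1]. *Q1: By what factor can any scheme improve the optimized CCE-GEBB near the zero-delay bandwidth? Q2: Does a large improvement require coding?* We study both for clients who watch entire videos. Our contributions are as follows.

- **A converse for all codes.** Every scheme of bandwidth $B<B_0$ has average wait at least $p_Ml(B_0-B)/B$ (Proposition 1).
- **The exact slope at the zero-delay bandwidth.** For every fixed library, a *folded* broadcast meets this bound asymptotically as $B\uparrow B_0$ (Proposition 2). The answer to Q1 is thus $M\ln(L/l)/(1-l/L)$.
- **An unbounded gain without coding.** For sufficiently many equally popular videos, rescheduling alone gains more than any power of $\ln(1/\delta)$ as the deficit $\delta$ per video tends to zero (Proposition 3). We also prove a converse for uncoded schemes that is independent of $M$ (Proposition 4). These two bounds do not match.

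### C. Organization

Section II gives the model. Sections III and IV treat coded and uncoded delivery, respectively. Section V evaluates the gain, and Section VI concludes.

## II. System Model

### A. Server Module

The library consists of videos $V_1,\dots,V_M$ of equal bitrate and length $L$, with popularities $p_1\ge\dots\ge p_M>0$. Data is measured in seconds of playback, and bandwidth in multiples of the bitrate.

A code uses slots of length $\tau$. It cuts $V_i$ into $K=\lceil L/\tau\rceil$ chunks $V_{i,1},\dots,V_{i,K}$ of $F$ bits each. All library bits are independent and uniform.

### B. Network Module

The server sends a periodic sequence $(X_n)_{n\in\mathbb Z}$ of functions of the library. The code has bandwidth $B$ if *every* $X_n$ has at most $BF$ bits. There is no uplink.

### C. Client Module

The cache $Z$ is a function of the library with at most $CF/\tau$ bits, where $C=Ml$ and $0<l<L$. As in [1], buffering after the request is unrestricted.

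A client who requests $V_i$ at the start of slot $n$ waits $w_i(n)\ge0$ slots, where $w_i$ is periodic. For every $k$, the chunk $V_{i,k}$ must be a function of
$$Z,\ X_n,\dots,X_{n+w_i(n)+k-1}.$$
Arrival times are uniform, so the average wait is $\tau\sum_ip_i\langle w_i\rangle$. Here $\langle\cdot\rangle$ denotes the mean over a period.

Let $W^*(B)$ be the infimum of all $W$ with the following property: for every $\epsilon>0$, some code with $\tau\le\epsilon$ has cache size at most $C+\epsilon$, bandwidth at most $B+\epsilon$ and average wait at most $W+\epsilon$. Define $W_{\rm u}(B)$ in the same way for *uncoded* schemes, in which $Z$ and all $X_n$ are lists of library bits. We write
$$B_0=M\ln(L/l),\qquad \Delta=B_0-B,\qquad \delta=\Delta/M .$$

The benchmark is the optimum of [1, Sec. IV-A]. In our units it is
$$W_{\rm f}(B)=\min\Big\{\sum_ip_id_i:\ \sum_i\ln\frac{L+d_i}{l_i+d_i}\le B,\ \sum_il_i\le C,\ d_i\ge0,\ 0\le l_i\le L\Big\}.$$

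**Lemma 1.** *For $0<B<B_0$ we have $W_{\rm f}(B)\ge p_Ml\Delta$. For a fixed library and cache size, as $\Delta\to0$,*
$$W_{\rm f}(B)=(1+o(1))\,\frac{p_Ml\Delta}{1-l/L}.$$

*Proof.* Let $S=\sum_id_i$, so that the objective is at least $p_MS$. We have
$$\sum_i\ln(l_i+d_i)\le M\ln l+\frac Sl,\qquad \sum_i\ln(L+d_i)\ge M\ln L+\ln\Big(1+\frac SL\Big).$$
Hence $\Delta\le S/l-\ln(1+S/L)$. The right side increases with $S$, and both lower bounds follow. For small $S$, the choice $d_M=S$, with $l_i+d_i=l+S/M$ for all $i$, gives equality up to $O(S^2)$. ∎

### D. Fluid Schedules

Our constructions cache the prefix $[0,l]$ of each video and treat the rest as a divisible mass on $[l,L]$. An infinitesimal piece of data at position $x$ is called a *strand*.

A *plain* strand is sent every $x$ seconds with a uniformly distributed phase. It causes no waiting and uses the constant rate $1/x$ per unit mass. If all strands are plain, the bandwidth is $B_0$.

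The other strands form groups. A group consists of strands of equal mass, together with a list of instants at which one strand, or the XOR of two, is sent. All lists have a common period. The group sizes and the numbers of instants per period are bounded.

The *load* is the density of transmitted mass on the time axis. A waiting function $w_i(t)$ is *valid* if, for all $t$, each strand of $V_i$ at position $x$ can be recovered from the transmissions in $[t,t+w_i(t)+x]$.

**Lemma 2.** *Suppose that a fluid schedule has load at most $B$ and valid step functions $w_i$ with the period of its lists. Then $W^*(B)\le\sum_ip_i\langle w_i\rangle$. If it uses no XOR, the same bound holds for $W_{\rm u}(B)$.*

*Proof.* See Appendix A. ∎

## III. VoD Delivery with Coding

### A. Lower Bound

**Proposition 1.** *For every library and every $0<B<B_0$,*
$$W^*(B)\ \ge\ \frac{p_Ml\,(B_0-B)}{B}.\tag{1}$$

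*Proof.* See Appendix B. ∎

**Remark 1.** The proof allows the cache to depend on the arrival slot. Hence (1) also holds for clients who refresh their caches from the broadcast while idle.

The bound suggests how to approach it. If the clients arriving just after a transmission wait $h$, the useful life of that transmission grows from $x$ to $x+h$. The relative gain is largest at $x=l$. So whenever clients are made to wait, nearly the whole channel should carry the earliest uncached data of $V_M$.

Plain strands cannot be arranged in this way, since different positions repeat with different periods. The next mechanism gives them a common period at a second-order cost.

### B. Folded Delivery Mechanism

Fix a period $0<P\le l/2$, a *lag* $h\ge0$, and a center $c=NP$ with $N$ an integer. Assume that the *block* $[c-P-h/2,\ c+P-h/2]$ lies in $[l,L]$. For $\xi\in(0,P)$, pair the positions
$$x=c-\xi-h/2,\qquad y=c+\xi-h/2 .$$

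Take strands $a_j$ at $x$, indexed modulo $2N-2$, and strands $b_j$ at $y$, indexed modulo $2N+2$. Each has mass $d\xi/(2N+2)$. This uses all the data at $y$. A fraction $2P/(c+P)$ of the data at $x$ is left over and stays plain.

Choose a phase $\theta$ and put $t_j=\theta+jP$. For every integer $j$, the server sends the following.

| Time | Transmission |
|---|---|
| $t_j$ | $a_j$ and $b_{j+2}$, separately |
| $u_j=t_j+c-2P+\xi+h/2$ | $b_j$ |
| $v_j=t_j+c-\xi+h/2$ | $a_j\oplus b_j$ |

By splitting the mass, we may give $\theta$ any distribution, which may depend on $\xi$.

**Lemma 3.** *The folded mechanism has the following properties.*

*a) It is valid to wait $h$ when $t\in\bigcup_j(t_j,t_j+h]$, and not to wait otherwise.*

*b) The pair uses the rate $2\,d\xi/(c+P)$. Modulo $P$, half of this rate is at phase $\theta$, and a quarter is at each of $\theta\pm\xi+h/2$.*

*c) Sending the same strands plain would multiply this rate by*
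$$\frac12\Big(\frac{c-P}{x}+\frac{c+P}{y}\Big)\ \ge\ \Big(1+\frac h{2y}\Big)\Big(1-\frac{P^2}{4l^2}\Big).\tag{2}$$

*Proof.* a) The strand $a_j$ is sent alone at $t_j$ and at $t'=t_j+2c-2P$. The strand $b_j$ is sent alone at $t_{j-2}$, at $u_j$ and at $t''=t_j+2c$. We have $t_j\le u_j<v_j\le t'$ and
$$v_j-t_j=x+h,\qquad t'-u_j=x,\qquad u_j-t_{j-2}=y+h,\qquad t''-v_j=y .$$
The stated wait $w$ satisfies $t+w(t)\ge t_m+h$ whenever $t_m<t$.

For a strand at $x$, choose its index $j$ so that $t\in(t_j,t']$.

- If $t\le u_j$, the client has $b_j$ and $a_j\oplus b_j$ by time $v_j\le t+w(t)+x$.
- If $t>u_j$, it receives $a_j$ at $t'<t+x$.

For a strand at $y$, choose its index $j$ so that $t\in(t_{j-2},t'']$.

- If $t\le u_j$, the client receives $b_j$ at $u_j\le t+w(t)+y$.
- If $u_j<t\le v_j$, it has $a_j\oplus b_j$ and $a_j$ by time $t'<t+x<t+y$.
- If $t>v_j$, it receives $b_j$ at $t''<t+y$.

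b) Each period of length $P$ contains four transmissions of mass $d\xi/(2N+2)$, and $c$ is a multiple of $P$.

c) The plain rate is $\big(\frac{c-P}{(c+P)x}+\frac1y\big)d\xi$, which gives the left side of (2). Both $(c-\xi)/x$ and $(c+\xi)/y$ are at least $1+h/(2y)$. Finally,
$$\frac12\Big(\frac{c-P}{c-\xi}+\frac{c+P}{c+\xi}\Big)=1-\frac{\xi(P-\xi)}{c^2-\xi^2}\ge1-\frac{P^2}{4l^2}.\qquad∎$$

### C. Bandwidth Allocation

**Proposition 2.** *Fix $M\ge1$, $0<l<L$ and the popularities. As $\Delta\to0$,*
$$W^*(B_0-\Delta)=\frac{p_Ml\Delta}{B_0}\big(1+O(\Delta^{1/7})\big).\tag{3}$$
*This is achieved with prefix caching and XORs of two strands of the same video. Consequently,*
$$\lim_{B\uparrow B_0}\frac{W_{\rm f}(B)}{W^*(B)}=\frac{M\ln(L/l)}{1-l/L}.\tag{4}$$

*Proof.* By Proposition 1 and Lemma 1, only the upper bound in (3) remains. Scale time so that $l=1$. Implied constants may depend on $M$ and $L$. For small $\varepsilon>0$, put $P=\varepsilon^4$ and $h=\varepsilon^6$, and use centers in $2P\mathbb Z$.

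*1) Folding.* Fold with lag $h$ all blocks of $V_M$ contained in $[1,1+\varepsilon]$, and call this traffic *urgent*. Fold with lag $0$ all blocks of $V_M$ contained in $[1+\varepsilon,L]$, and all blocks of the other videos contained in $[1,L]$. The remaining mass is $O(P)$ and stays plain.

The left side of (2) is $1+O(P)$. Hence the urgent rate $R_1$ and the total folded rate $R$ satisfy
$$R_1=\varepsilon+O(\varepsilon^2),\qquad R=B_0+O(P).$$
Define
$$\rho=R-\tfrac32R_1,\qquad \alpha=\frac{R_1}{2\rho}=\frac{\varepsilon}{2B_0}+O(\varepsilon^2).$$
The urgent traffic has rate $2\alpha\rho$, and the other folded traffic has rate $(1+\alpha)\rho$. Split every pair of the latter in the same proportion, into *bulk* traffic of total rate $(1-3\alpha)\rho$ and *filler* traffic of total rate $4\alpha\rho$.

*2) Phases.* Let $I=[0,\alpha P]$ in the circle $\mathbb R/P\mathbb Z$. By Lemma 3b, the rate of a block is uniform in $\xi\in(0,P)$. So whenever $\theta$ is independent of $\xi$, half of the rate is spread uniformly over time, and the other half follows the distribution of $\theta$.

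- For urgent traffic, take $\theta$ uniform on $I$. The load is $\rho\mathbf 1_I+\alpha\rho$.
- For bulk traffic, take $\theta$ uniform on $\{\theta:\ \theta,\ \theta+\xi,\ \theta-\xi\notin I\}$. This set has length at least $(1-3\alpha)P$. Hence the bulk load $\beta(t)$ vanishes on $I$ and is at most $\rho$ elsewhere.
- The function $g=\rho(1-\mathbf 1_I)-\beta$ is therefore nonnegative, and its mean is $2\alpha\rho$. For filler traffic, take $\theta$ independent of $\xi$, with density proportional to $g$. The load is $g+2\alpha\rho$.

The three loads sum to the constant $(1+3\alpha)\rho=R$. Adding the plain traffic gives a constant total load $B_\varepsilon$.

*3) Bandwidth and wait.* Comparing with the all-plain schedule through (2), we obtain
$$B_0-B_\varepsilon\ge\Big(1-\frac{P^2}4\Big)\Big(R+\frac{R_1h}{2(1+\varepsilon)}\Big)-R=\frac{\varepsilon^7}2+O(\varepsilon^8).$$
By Lemma 3a, only clients of $V_M$ who arrive in $[0,\alpha P+h]$ modulo $P$ have to wait, and they wait $h$. The average wait is at most
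$$p_Mh\Big(\alpha+\frac hP\Big)=\frac{p_M\varepsilon^7}{2B_0}\big(1+O(\varepsilon)\big).$$
Choose $\varepsilon=(2\Delta)^{1/7}(1+O(\Delta^{1/7}))$ so that $B_\varepsilon\le B_0-\Delta$, and apply Lemma 2. ∎

**Remark 2.** The error term in (3) depends on $M$, but a simpler allocation gives a uniform bound. Fold every video with lag $h=P^2L/l^2$, and give $V_i$ a phase uniform on the $i$-th of $M$ equal arcs. The load is constant. By (2), each video saves a rate of order $P^2$ for small $P$. The average wait is at most $h(1/M+h/P)$. Hence, for small $\delta$,
$$W^*=O(\delta/M+\delta^{3/2}),$$
with constants depending only on $l$ and $L$. For equal popularities and small $\delta\le M^{-2}$, this matches (1) up to a factor independent of $M$.

## IV. VoD Delivery without Coding

In this section $p_i=1/M$, so Lemma 1 gives $W_{\rm f}\ge l\delta$ for every $M$.

Without coding, a gap longer than $x$ between two transmissions of a strand at $x$ delays the clients who arrive at the start of that gap. Long gaps of several strands that *start at the same instant* delay the same clients. We therefore look for periods whose multiples often coincide.

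### A. Choice of Periods

For sets of integers, write $\mathcal E\mathcal D=\{ed:e\in\mathcal E,\ d\in\mathcal D\}$. This is a set, so coinciding products are counted once.

**Lemma 4.** *Fix $\gamma\in(1,2]$. For every sufficiently large integer $k$ there are an integer $\Lambda$, a real number $D$, a finite set $\mathcal E$ of positive integers and a nonempty set $\mathcal D$ of integers in $[D,\gamma D)$ with the following properties.*

*a) $2^k\le\Lambda\le D\le k^{900k^2}$.*

*b) The integers $j$ for which none of $j-\Lambda+1,\dots,j$ has a divisor in $\mathcal E$ have density at most $2^{-k}$.*

*c) $\displaystyle\Lambda^2\sum_{z\in\mathcal E\mathcal D}\frac1z\le2^{-k}\sum_{d\in\mathcal D}\frac1d$.*

*Proof.* See Appendix C. ∎

### B. Delivery Mechanism

**Proposition 3.** *There are $c_1,\delta_1>0$, depending only on $L/l$, such that for equal popularities, $0<\delta\le\delta_1$ and $M\ge\delta^{-2}$,*
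$$W_{\rm u}(B_0-M\delta)\le l\delta\,\exp\Bigg(-c_1\sqrt{\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}}\Bigg).$$

*Proof.* Let $k$ be the largest integer with $16k^{1800k^2}\le1/\delta$. Apply Lemma 4 with $\gamma=\min\{2,\sqrt{L/l}\}$, and put $S=\sum_{d\in\mathcal D}1/d$. Then
$$16D^2\delta\le1,\qquad \frac1{2D}\le S\le2 .\tag{5}$$
Scale time so that $l=D-1$. For small $\delta$, every interval $[d-1,d]$ with $d\in\mathcal D$ lies in $[l,L]$.

*1) One video.* Call an integer $j$ *marked* if it has a divisor in $\mathcal E$. Call it *bad* if none of $j-\Lambda+1,\dots,j$ is marked. Integers of either kind are *anchors*. A marked integer is followed by another anchor within $\Lambda$ steps, and a bad integer is followed by one immediately.

Let $g(j)\in[0,\Lambda)$ be the distance from $j$ to the first anchor at or after $j$. For each $d\in\mathcal D$, send the strands at positions $x\in[d-1,d]$ at the times
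$$s_j=jd+g(j),\qquad j\in\mathbb Z.$$
All other strands stay plain. There are three kinds of gaps.

- If $j$ is not an anchor, then $s_{j+1}-s_j=d-1\le x$.
- If $j$ is bad, then $s_j=jd$ and $s_{j+1}-s_j=d\le x+1$.
- If $j$ is marked, then $s_{j+1}-s_j\le x+\Lambda$. In this case $s_j=jd$ is a multiple of an element of $\mathcal E\mathcal D$.

Now shift these transmission times by a phase uniform on $[0,1)$. It is valid to wait $\Lambda$ during the $\Lambda+1$ time units after each multiple of an element of $\mathcal E\mathcal D$. At other times it suffices to wait $1$ during the two time units after each $jd$ with $j$ bad, and otherwise not to wait. By Lemma 4b and 4c,
$$\langle w\rangle\le2\Lambda^2\sum_{z\in\mathcal E\mathcal D}\frac1z+2\cdot2^{-k}S\le2^{2-k}S.\tag{6}$$

*2) Sharing the channel.* Let $m=\lceil8DM\delta/S\rceil$. By (5) and $M\ge\delta^{-2}$,
$$32D^2\le m\le M,\qquad m\le16DM\delta/S .$$
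Use the schedule above for $V_1,\dots,V_m$, with $V_i$ delayed by a further $i-1$ time units. The other videos stay plain.

For each $d$, the phases of these $m$ videos fill $[0,m)$ with unit density. Their joint load at time $t$ is therefore
$$\#\{j:\ t-s_j\in[0,m)\}\le m/d+2.$$
Sent plain, the same data would use $m\ln\frac d{d-1}\ge\frac md+\frac m{2d^2}$. Since $m\ge8d^2$, the total load is at all times at most
$$B_0-\sum_{d\in\mathcal D}\frac m{4d^2}\le B_0-\frac{mS}{8D}\le B_0-M\delta .$$

*3) Average wait.* In the original time unit, (6) and Lemma 2 give
$$W_{\rm u}\le\frac mM\,2^{2-k}S\,\frac l{D-1}\le2^{7-k}\,l\delta .$$
Our choice of $k$ has order $\sqrt{\ln(1/\delta)/\ln\ln(1/\delta)}$, which proves the claim. ∎

### C. Lower Bound

For fixed $\delta$, the bound (1) vanishes as $M$ grows. For uncoded schemes, a positive bound survives.

**Proposition 4.** *There are $c_2,\delta_2>0$, depending only on $L/l$, such that for equal popularities, every $M$ and $0<\delta\le\delta_2$,*
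$$W_{\rm u}(B_0-M\delta)\ge\frac{c_2\,l\,\delta^{3/2}}{\sqrt{\ln(1/\delta)}}.$$

*Proof.* See Appendix D. ∎

## V. Performance Evaluation

The table evaluates the factor (4). The default library and cache of [1] correspond to $M=200$ and $C/(ML)=0.1$.

| $C/(ML)$ | 0.4 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|
| $M=1$ | 1.53 | 2.01 | 2.56 | 4.65 |
| $M=200$ | 305 | 402 | 512 | 930 |

These values are limits as $B\uparrow B_0$, where both waiting times tend to zero. They are not estimates of the gain at the operating points simulated in [1].

The smaller average also costs a larger maximum. In Proposition 2, the few clients who wait do so for a time of order $\Delta^{6/7}$, against order $\Delta$ under CCE-GEBB. Proposition 3 needs extremely small deficits. Its role is to show that fixed delays are not within any constant factor of optimal, uniformly in the library size, even among uncoded schemes.

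## VI. Conclusion

For every fixed library, we have determined the slope of the minimum average waiting time at the zero-delay bandwidth. In that limit, the optimized CCE-GEBB can be improved by the factor $M\ln(L/l)/(1-l/L)$ and by no more. Pairwise XORs within each video attain this factor. For large libraries of equally popular videos, uncoded schedules already give an unbounded gain. We have not determined $W^*$ away from $B_0$, nor the true order of $W_{\rm u}$ between Propositions 3 and 4.

## Appendix A: Proof of Lemma 2

Let $\tau$ divide the common period, and cache the first $\lceil l/\tau\rceil$ chunks of each video. Assign a strand at $x$ to chunk $\lceil x/\tau\rceil$, and a transmission at time $t$ to slot $\lfloor t/\tau\rfloor$.

After this rounding, the groups fall into finitely many types. If a type has total mass $\mu$ per strand, represent each of its strands by $\lfloor\mu F/\tau\rfloor$ bits of the corresponding chunk, using disjoint sets of bits. Divide all remaining bits of an uncached chunk $k$ into $k$ nearly equal parts, and send these cyclically.

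The remaining bits come from three sources. Plain strands use no more rate than before, because $k\tau\ge x$. Positions in $(L,K\tau]$ add a rate $O(\tau)$. Rounding adds a number of bits that is bounded independently of $F$. For large $F$, each slot therefore carries at most $(B+O(\tau))F$ bits.

A wait of $\lceil w_i(n\tau)/\tau\rceil+1$ slots is valid at slot $n$. As $\tau\to0$, the resulting average wait tends to $\sum_ip_i\langle w_i\rangle$. ∎

## Appendix B: Proof of Proposition 1

Consider a code with cache size $Ml$, bandwidth $B$ and average wait $W$. Measure entropy in units of $F$ bits. Put
$$\kappa=\lceil l/\tau\rceil,\qquad m_k=\max\{k,\kappa\},\qquad w(n)=\max_iw_i(n).$$
Let $U_k=(V_{1,k},\dots,V_{M,k})$ and $U^k=(U_1,\dots,U_k)$.

For an integer $s$, let $a(s)$ be the largest $n$ with $n+w(n)\le s$, and set
$$Y_{s,k}=(X_{a(s)},\dots,X_{s+k-1}).$$
The broadcast does not depend on the demand, so $U_k$ is a function of $(Z,Y_{s,k})$. Define $J_k=\langle I(U_k;Y_{s,k}\mid U^{k-1})\rangle$, where the mean is over $s$. We bound $\sum_kJ_k/m_k$ from both sides.

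*1) The cache.* Decodability gives
$$\begin{aligned}H(U_k\mid U^{k-1},Y_{s,k})&=H(Z\mid U^{k-1},Y_{s,k})-H(Z\mid U^k,Y_{s,k})\\&\le H(Z\mid U^{k-1},Y_{s,k})-H(Z\mid U^k,Y_{s,k+1}).\end{aligned}$$
Summing over $k$ and averaging over $s$ yields $\sum_k(M-J_k)\le M\kappa$. Each term of this sum is nonnegative and $m_k\ge\kappa$. Hence
$$\sum_{k=1}^K\frac{J_k}{m_k}\ge\sum_{k=1}^K\frac M{m_k}-M=M\sum_{k=\kappa+1}^K\frac1k.\tag{7}$$

*2) The channel.* Define
$$\phi_n(j,k)=H(X_n\mid X_{n+1},\dots,X_{n+j},U^k),\qquad A_n(N,k)=\frac1N\sum_{j=0}^{N-1}\phi_n(j,k).$$
Both functions take values in $[0,B]$ and are nonincreasing in each argument. The chain rule, applied from the last slot backwards, gives
$$I(U_k;Y_{s,k}\mid U^{k-1})=\sum_{n=a(s)}^{s+k-1}\big[\phi_n(j,k-1)-\phi_n(j,k)\big],\qquad j=s+k-1-n .$$

If $n\ge a(s)$, the maximality of $a(s)$ implies $n+1+w(n+1)>s$. Thus every term has
$$0\le j<N_{n,k}:=m_k+w(n+1).$$
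For fixed $k$, the pair $(n,j)$ determines $s$, and all the differences are nonnegative. By periodicity we may average over $n$ instead of $s$, which gives
$$J_k\le\Big\langle N_{n,k}\big[A_n(N_{n,k},k-1)-A_n(N_{n,k},k)\big]\Big\rangle .$$

We have $N_{n,k}/m_k\le1+w(n+1)/\kappa$. Moreover, $N_{n,k}$ is nondecreasing in $k$, so $A_n(N_{n,k},k)\ge A_n(N_{n,k+1},k)$. The sum of the square brackets over $k$ is therefore bounded by a telescoping sum, and is at most $B$. It follows that
$$\sum_{k=1}^K\frac{J_k}{m_k}\le B\Big(1+\frac{\langle w\rangle}\kappa\Big).\tag{8}$$

*3) Conclusion.* We have $\tau\langle w\rangle\le\tau\sum_i\langle w_i\rangle\le W/p_M$ and $\kappa\tau\ge l$. Combining (7) and (8),
$$B\Big(1+\frac W{p_Ml}\Big)\ge M\ln\frac Ll-O(\tau).$$
Both sides are continuous in $B$, $l$ and $W$. Letting $\epsilon\to0$ in the definition of $W^*$ gives (1). ∎

## Appendix C: Proof of Lemma 4

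By Mertens' theorem, the sum of $1/q$ over the primes $k^3<q\le k^9$ tends to $\ln3>1$. For large $k$, we can therefore choose disjoint sets $\mathcal Q_1,\dots,\mathcal Q_k$ of such primes with
$$\frac1k\le\sigma_i:=\sum_{q\in\mathcal Q_i}\frac1q\le\frac1k+\frac1{k^3}.$$
Let $\mathcal E=\{q_1\cdots q_k:\ q_i\in\mathcal Q_i\}$ and $\Lambda=(2k+2)^k$.

*Proof of b).* Take $j$ uniform modulo the product of all the chosen primes. Let $N_e$ count the multiples of $e$ among $j-\Lambda+1,\dots,j$, and put $N=\sum_{e\in\mathcal E}N_e$. Then $\mathbb EN=\Lambda\prod_i\sigma_i$.

Let $e,e'\in\mathcal E$ and $g=\gcd(e,e')$. By the Chinese remainder theorem, $N_e$ and $N_{e'}$ are independent given $j\bmod g$. Their conditional means are $(g/e)N_g$ and $(g/e')N_g$. The variable $N_g$ takes at most two consecutive values and has mean $\Lambda/g$, so its variance is at most $\Lambda/g$. Hence
$$\operatorname{Var}N\le\Lambda\sum_{e,e'\in\mathcal E}\frac{\gcd(e,e')}{ee'}\le\Lambda\prod_i(\sigma_i^2+\sigma_i).$$
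Chebyshev's inequality now gives
$$\Pr(N=0)\le\frac1\Lambda\prod_i\Big(1+\frac1{\sigma_i}\Big)\le\frac{(k+1)^k}{\Lambda}=2^{-k}.$$

*Proof of a) and c).* Let $\mathcal G_t$ consist of the integers with exactly $t$ prime factors from each $\mathcal Q_i$, counted with multiplicity, and no other prime factors. Then $\mathcal E\mathcal G_t=\mathcal G_{t+1}$.

Let $\eta_{i,t}$ be the sum of $1/d$ over the integers $d$ that are products of $t$ primes from $\mathcal Q_i$. Write $v_q(d)$ for the exponent of $q$ in $d$. Summing over these $d$, we have
$$(t+1)\eta_{i,t+1}=\sum_d\sum_{q\in\mathcal Q_i}\frac{v_q(d)+1}{dq}\le\eta_{i,t}\Big(\sigma_i+\frac t{k^3}\Big).$$
Take $t=100k$. For large $k$ the last factor is at most $2/k$, so $\eta_{i,t+1}\le\eta_{i,t}/(50k^2)$. Multiplying over $i$,
$$\Lambda^2\sum_{z\in\mathcal G_{t+1}}\frac1z\le\Big(\frac{(2k+2)^2}{50k^2}\Big)^k\sum_{d\in\mathcal G_t}\frac1d\le8^{-k}\sum_{d\in\mathcal G_t}\frac1d.\tag{9}$$

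Partition $\mathcal G_t$ into the sets $\mathcal D_m=\mathcal G_t\cap[\gamma^m,\gamma^{m+1})$. Since $\mathcal E\subset[1,k^{9k}]$, an integer belongs to $\mathcal E\mathcal D_m$ for at most $9k\log_\gamma k+2\le4^k$ values of $m$. By (9), inequality c) holds after summation over $m$. It therefore holds for some nonempty $\mathcal D=\mathcal D_m$, and we set $D=\gamma^m$.

All elements of $\mathcal G_t$ lie between $k^{300k^2}$ and $k^{900k^2}$, which gives a). ∎

## Appendix D: Proof of Proposition 4

Scale time so that $l=1$. Implied constants depend only on $L$. Consider an uncoded scheme with cache size $M$, bandwidth $B=B_0-M\delta$ and average wait $W$.

*1) Reduction to orbits.* Fix a video with waiting function $w$. A client can imitate any later client, so we may assume that $n+w(n)$ is nondecreasing. For real $t$, put
$$\omega(t)=\tau(n+w(n))-t,\qquad n=\lfloor t/\tau\rfloor+1 .$$
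Then $\omega$ is positive and periodic, $t+\omega(t)$ is nondecreasing, and $\langle\omega\rangle=\tau\langle w\rangle+\tau/2$.

Date each transmission by the start of its slot. If $x\ge(k-1)\tau$, an uncached bit of chunk $k$ is sent in every interval $(t,t+\omega(t)+x]$. For $x\in[1/2,L]$, define
$$t_0=0,\qquad t_{j+1}=t_j+\omega(t_j)+x,\qquad G(x)=\liminf_{T\to\infty}\frac1T\sum_{t_j<T}\omega(t_j).$$
The intervals $(t_j,t_{j+1}]$ are disjoint, so such a bit is sent at least $(1-G(x))/x$ times per unit time.

Charge each cached bit $1$, and each uncached bit its transmission frequency. Weighted by mass, the total charge over the library is at most $B+M$. Spread each bit of chunk $k$ evenly over the positions $((k-1)\tau,k\tau]$.

At a position $x\in[1/2,L]$, the charge is at least $\min\{1,1/x\}-2G(x)$. At $x<1/2$, it is at least $1-2G(x+1/2)$. Integrating and summing over the videos gives
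$$\delta\le\frac4M\sum_{i=1}^M\int_{1/2}^LG_i(x)\,dx.\tag{10}$$

*2) Bounding the orbits.* We claim that for $0<\lambda\le1/2$,
$$\int_{1/2}^LG(x)\,dx=O\Big(\lambda\ln\frac1\lambda+\frac{\langle\omega\rangle}{\sqrt\lambda}\Big).\tag{11}$$
By Fatou's lemma, it suffices to bound the integral of the average over $[0,T)$ as $T\to\infty$. Since $\omega$ is bounded, only finitely many classes of terms occur below, and boundary terms vanish.

Consecutive orbit points are at least $1/2$ apart. Hence the terms with $\omega(t_j)<\lambda$ contribute $O(\lambda)$.

For $h\in\{\lambda,2\lambda,4\lambda,\dots\}$, call $j$ an *$h$-index* if $h\le\omega(t_j)<2h$. Call a cell $[mh,(m+1)h)$ *heavy* if $\omega\ge h$ somewhere in it. Let $n_h$ be the upper limit of the number of heavy cells per unit time.

If $\omega(t)\ge h$, then $\omega\ge h/2$ on $[t,t+h/2]$. Choosing one such interval per heavy cell covers each point at most twice. Therefore
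$$\sum_hn_hh^2\le4\sum_hh\,\langle\mathbf 1_{\omega\ge h/2}\rangle\le16\langle\omega\rangle.\tag{12}$$

A cell contains the orbit point of at most one $h$-index. So the levels $h\ge1$ contribute $O(\sum_{h\ge1}n_hh)=O(\langle\omega\rangle)$.

Now let $h<1$. For an $h$-index $j$, let $r(j)$ be the least $r\ge1$ with $\omega(t_{j+r})\ge h$, or $\infty$ if there is none. The $h$-indices with $r(j)>h/\lambda$ are at least $h/(2\lambda)$ apart in time. They contribute $O(\lambda)$ for each $h$, and $O(\lambda\ln(1/\lambda))$ in total.

It remains to treat the $h$-indices with $Q\le r(j)<2Q$, where $Q\le h/\lambda$ runs over $1,2,4,\dots$. Cut time into half-open frames of length $Q/2$. For each $x$, a frame contains at most one such $t_j$.

Suppose that a frame contains one, and write $r=r(j)$. Extend the frame to the right by $2Q(L+2)$. Then $t_j$ and $t_{j+r}$ lie in heavy cells that meet the extended frame, and
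$$0\le t_{j+r}-t_j-rx\le2hr .$$
The two cells and the value of $r$ confine $x$ to an interval of length at most $4h$. If $n$ heavy cells meet the extended frame, the set of such $x$ thus has measure at most
$$\min\{L,\ 4n^2Qh\}\le2n\sqrt{LQh}.$$

Each heavy cell meets $O(1)$ extended frames, and each term $\omega(t_j)$ is less than $2h$. The pair $(h,Q)$ therefore contributes $O(n_hh\sqrt{Qh})$. Summing over $Q$ gives $O(n_hh^2/\sqrt\lambda)$. Summing over $h$ with (12) proves (11).

*3) Conclusion.* The popularities are equal, so (10) and (11) give
$$\delta=O\Big(\lambda\ln\frac1\lambda+\frac{W+\tau}{\sqrt\lambda}\Big).$$
Take $\lambda=c\,\delta/\ln(1/\delta)$, with $c>0$ small enough that the first term accounts for at most $\delta/2$ when $\delta$ is small. Then $W+\tau=\Omega(\delta\sqrt\lambda)$. Letting $\epsilon\to0$ in the definition of $W_{\rm u}$ completes the proof. ∎
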